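# How Much Data It Takes to Improve on Decoupled Control: A Sharp Threshold for a Family of Expanding Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled data based control (D2C) combines an open loop plan with linear feedback, and is $O(\epsilon^2)$ near optimal at noise level $\epsilon$. Later work reaches $O(\epsilon^4)$ for regular problems with a fixed horizon. This paper shows that on slightly longer horizons, $\log(1/\epsilon)\ll T\le\epsilon^{-o(1)}$, a controller trained offline cannot in general improve on D2C without meeting the curse of dimensionality.

We construct a family of problems with quadratic cost, in which $n$ coordinates expand by an integer factor $a\ge2$ and drive one unstable coordinate through an unknown $C^k$ function, $k\ge2$. With $\epsilon^{-rn/k}$ simulator queries, $0\le r\le1$, the minimax excess cost per step on this family is $\epsilon^2[\frac n2(a^{2-2r}-1)+O(\sqrt n)]$ as $\epsilon\to0$. The lower bound holds in every dimension without the $O(\sqrt n)$ term. For $r>1$ the excess is $o(\epsilon^2)$. D2C attains the bound at $r=0$, up to a term proportional to the size of the nonlinearity. The same results hold if the model is known and the controller may store $\epsilon^{-rn/k}$ bits about it.

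## I. INTRODUCTION

A controller for an unknown nonlinear system can be learned locally, along one trajectory, or globally, over the state space. Wang, Parunandi, Yu, Kalathil and Chakravorty [1] make the case for the local approach. Their D2C algorithm optimizes a noiseless trajectory, identifies the linearization along it, and adds an LQR controller. It avoids dynamic programming and is $O(\epsilon^2)$ near optimal. They close by observing that global reinforcement learning may find a better policy, and they call for hybrids of the two approaches.

This leaves a quantitative question: how much of the $O(\epsilon^2)$ loss can a given amount of extra training remove? We answer it for an explicit family within the model of [1]. In this family some coordinates carry no cost. A controller that knows the dynamics can let them wander. A controller with limited data must hold them in the region that it has learned, which takes control effort. We determine that effort as a function of the size of the region.

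**Related works:** Small noise expansions go back to Fleming [2]. Mohamed et al. [3] and Messerer et al. [4] show that deterministic replanning is $O(\epsilon^4)$ near optimal, given the model, a fixed horizon and regularity assumptions. Sequels to D2C assert this order for data based designs, using a refined gain [5, Remark 1] or a refined gain with replanning [6]. Pfrommer et al. [7] bound the samples needed to reach a local optimality criterion. We compare with the globally optimal stochastic policy and let the horizon grow slowly, so our results do not contradict these.

Chow and Tsitsiklis [8] prove a curse of dimensionality for general continuous state dynamic programming. The closest construction to ours is that of Dong, Luo and Ma [9]. They use the doubling map to build deterministic problems whose near optimal policies need exponentially many linear pieces, and they show that planning at run time helps. Our bound applies to every representation of the policy, lies at the accuracy that D2C reaches, and gives the leading constant at each budget.

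Entropy inequalities and quantizers are standard in control over limited channels [10], [11], including the control of chaos [12]. There the scarce resource is information about the state. Here the state is observed exactly and information about the model is scarce. The constant $a^2-1$ is the classical minimum effort of stabilization [13]. We also use the dense restriction argument of [14], in the form used for random oracles in [15], [16], and a covering theorem of Rogers [17].

**Our Contributions:** For the family and horizons of Section II, and for controllers without access to the simulator at run time, we prove the following.

1. With $\epsilon^{-o(1)}$ queries or stored bits, D2C is minimax optimal. This includes the constant in front of $\epsilon^2$, up to a term proportional to the size of the nonlinearity.
2. The budget exponent at which the loss becomes $o(\epsilon^2)$ per step is exactly $n/k$. This is the exponent for learning the whole model to accuracy $\epsilon$.
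3. Between these budgets, a hybrid that tracks a quantized reference trajectory is optimal to leading order in $n$.

Section II gives the problem and the main theorem. Section III proves the lower bounds, and Section IV gives the matching designs. Section V compares them with D2C and with replanning. Three lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

Fix integers $a\ge2$, $n\ge1$, $k\ge2$ and a number $\kappa\in(0,1]$. Put $b=a+1$. The state $x_t=(p_t,y_t)\in\mathbb R\times\mathbb R^n$ starts at $0$ and obeys

$$
\begin{aligned}
p_{t+1}&=b\,p_t+g(y_t)+u^p_t+\epsilon w^p_t,\\
y_{t+1}&=a\,y_t+u^y_t+\epsilon w^y_t,
\end{aligned}\tag{1}
$$

where $0<\epsilon<1$ and the $w_t=(w_t^p,w_t^y)$ are independent standard Gaussian vectors. A policy $\pi$ chooses $u_t=(u_t^p,u_t^y)$ as a Borel function of $x_0,\dots,x_t$. Its cost is

$$
J(\pi,g)=\tfrac12\,\mathbb E\Big[\sum_{t=0}^{T-1}|u_t|^2+(b^2-1)p_T^2\Big].\tag{2}
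$$

This is an instance of the model in [1], with $B_t=R=I$.

Only $g$ is unknown. It lies in the class $\mathcal G$ of $\mathbb Z^n$-periodic $C^k$ functions with

$$
g(0)=0,\qquad\nabla g(0)=0,\qquad [g]:=n\max_{|\alpha|\le k}\sup|\partial^\alpha g|\le\kappa .
$$

The entries of $y$ may thus be read as angles, and $g$ has Lipschitz constant at most $[g]/\sqrt n$.

For every $g\in\mathcal G$, the noiseless problem has the unique minimizer $\bar u=0$, where its Hessian is at least $I$. The linearization along this trajectory is $A=\mathrm{diag}(b,aI)$, $B=I$. With the LQR weights $Q_t=0$, $R_t=I$ and $Q_T=A^2-I$, the Riccati solution is constant, and D2C gives

$$
u_t^p=-(b-1/b)\,p_t,\qquad u_t^y=-(a-1/a)\,y_t.\tag{3}
$$

We compare (3) with two kinds of offline design.

- An **$N$-query design** evaluates $g$ at $N$ adaptively chosen points and then outputs a policy. A query is equivalent to one noiseless simulator step from any state.
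- An **$N$-bit design** fixes a list of $2^N$ policies, is then given $g$ exactly, and selects one. This covers neural networks and trajectory libraries whose $g$-dependent parameters occupy $N$ bits.

Designs are measurable, may use a random seed independent of $g$, know all the other parameters, and have unlimited computation. The policy may keep learning from its own trajectory.

Write $\mathcal J=J/(\epsilon^2T)$ and $\mathcal J^o(g)=\inf_\pi\mathcal J(\pi,g)$. The *loss* of $\pi$ is $\mathcal J(\pi,g)-\mathcal J^o(g)$, the excess cost per step in units of $\epsilon^2$. Let $\mathcal R(\epsilon,N)$ be the infimum, over designs of one kind, of the worst expected loss on $\mathcal G$.

Put $L=\log(1/\epsilon)$. We assume that $T=T(\epsilon)$ satisfies

$$
T/L\to\infty,\qquad(\log T)/L\to0\qquad(\epsilon\to0).\tag{4}
$$

An example is $T=\lceil L^2\rceil$. The letter $C$ denotes constants that depend only on $a$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with the other parameters fixed. Define

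$$
D(r)=\frac n2\,\big(a^{2-2r}-1\big).
$$

**Theorem 1.** *Assume (4), and let $(\log N)/L\to rn/k$. For either kind of design, the following hold.*

*(i) If $0\le r\le1$, then*
$$D(r)\le\liminf_{\epsilon\to0}\mathcal R(\epsilon,N)\le\limsup_{\epsilon\to0}\mathcal R(\epsilon,N)\le D(r)+C\sqrt n.$$

*(ii) If $r>1$, then $\mathcal R(\epsilon,N)\to0$.*

*(iii) The D2C policy (3) has loss at most $D(0)+C\kappa$ on all of $\mathcal G$.*

*(iv) Let $r<1$ and $\tau>0$, and fix a design for each $\epsilon$. There is a single $g\in\mathcal G$, independent of $\epsilon$, on which the expected loss has upper limit at least $D(r)-\tau$.*

## III. A LOWER BOUND FOR OFFLINE DESIGNS

The argument has three steps. A cheap policy rarely visits places where it does not know $g$. This forces its trajectory to have low entropy. Low entropy, in turn, requires control effort.

### A. Perturbation about the Zero Cost Surface

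Define

$$
\Gamma_t(y)=-\sum_{j=0}^{T-t-1}b^{-j-1}g(a^jy),\qquad e_t=p_t-\Gamma_t(y_t).
$$

Then $\Gamma_{t+1}(ay)=b\Gamma_t(y)+g(y)$, $e_0=0$ and $e_T=p_T$. From a state with $e_t=0$, the noiseless system reaches $p_T=0$ without control. Since $\sum_{j\ge0}a^j/b^{j+1}=1$, each $\Gamma_t$ has Lipschitz constant at most $[g]/\sqrt n$. With $v_t=u_t+\epsilon w_t$ and $d_t=\Gamma_{t+1}(y_{t+1})-\Gamma_{t+1}(ay_t)$, we get

$$
e_{t+1}=be_t+v_t^p-d_t,\qquad|d_t|\le[g]\,|v_t^y|/\sqrt n.\tag{5}
$$

For a process $z$, let $\|z\|^2=(\epsilon^2T)^{-1}\,\mathbb E\sum_{t=0}^{T-1}|z_t|^2$. We only need policies with square integrable inputs, since all others have infinite cost. Put

$$
P=\|u^p\|^2+\frac{(b^2-1)\,\mathbb Ep_T^2}{\epsilon^2T},\qquad Y=\frac{\|v^y\|^2}{n}=1+\frac{\|u^y\|^2}{n}.
$$

Then

$$
2\mathcal J=P+n(Y-1).\tag{6}
$$

We will also use the following identity, which holds for any scalar $c$ and vectors $z_t$, as one sees by expanding the squares:

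$$
\sum_{t<T}|cz_{t+1}-z_t|^2=\sum_{t<T}|z_{t+1}-cz_t|^2+(c^2-1)\big(|z_T|^2-|z_0|^2\big).\tag{7}
$$

**Lemma 1.** *For every $g\in\mathcal G$ and every such policy:*

*(a) $P\ge b^2-1-2b[g]\sqrt Y$.*

*(b) $\|e\|\le\sqrt{P+1}+\sqrt Y$.*

*(c) If $u_t^p=-(b-1/b)(p_t-\hat\Gamma_t)$ for an adapted process $\hat\Gamma_t$, and $\chi_t=\Gamma_t(y_t)-\hat\Gamma_t$, then*
$$\sqrt P\le\sqrt{b^2-1}+C\big(\|\chi\|+[g]\sqrt Y\big).$$

The proof is in Appendix A. The lemma gives the optimal cost and part (iii) of the theorem.

**Proposition 1.** *For all $\epsilon$, $T$ and $g\in\mathcal G$,*

$$
\big|\mathcal J^o(g)-\tfrac12(b^2-1)\big|\le C[g],\tag{8}
$$

*and the loss of (3) is at most $D(0)+C\kappa$.*

*Proof.* For the upper bound in (8), take $u^y=0$ and $\hat\Gamma_t=\Gamma_t(y_t)$ in Lemma 1(c). For the lower bound, write $\sqrt Y=1+z$ with $z\ge0$. By (6) and Lemma 1(a),

$$
2\mathcal J\ge b^2-1-2b[g](1+z)+z^2\ge b^2-1-2b[g]-b^2[g]^2 .
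$$

Under (3) we have $y_{t+1}=y_t/a+\epsilon w^y_t$. Hence $\|y\|^2\le n/(1-a^{-2})$ and $Y\le a^2$. Apply Lemma 1(c) with $\hat\Gamma_t=0$. Since $\Gamma_t(0)=0$, we have $\|\chi\|\le2\kappa$, and so $P\le b^2-1+C\kappa$. Now use (6) and (8). ∎

### B. Control Effort and Entropy

In this subsection $g$ may be random, with finitely many values and independent of the noise. All expectations, including the one in $Y$, then average over $g$. We write $H$ and $h$ for discrete and differential entropy, in nats. Let $Z=\lfloor y_T/\epsilon\rfloor\in\mathbb Z^n$.

**Lemma 2.** *Every policy satisfies*
$$Y\ge a^2\exp\Big(-\frac{2H(Z)}{nT}\Big)-\frac{a^2-1}{T}.$$

*Proof.* Put $\eta_t=y_t-a^{t-T}\epsilon Z$ and $s_t=a\eta_{t+1}-\eta_t$. Then $\eta_{t+1}-a\eta_t=v_t^y$ and $|\eta_T|^2\le n\epsilon^2$. By (7),

$$
\|s\|^2/n\le Y+(a^2-1)/T.
$$

The vector $s=(s_t)_{t<T}$ differs by a function of $Z$ from $\sigma=(ay_{t+1}-y_t)_{t<T}$. Given $g$ and $w_0,\dots,w_{t-1}$, the vector $\sigma_t$ is Gaussian with covariance $a^2\epsilon^2I$. The chain rule therefore gives

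$$
h(s)\ge h(s\mid Z)=h(\sigma\mid Z)\ge h(\sigma)-H(Z)\ge\frac{nT}2\log(2\pi e\,a^2\epsilon^2)-H(Z).
$$

The Gaussian maximum entropy bound gives $h(s)\le\frac{nT}2\log(2\pi e\,\epsilon^2\|s\|^2/n)$. The three bounds together prove the lemma. ∎

We next bound $H(Z)$ for trajectories that stay in a familiar region. Let $m$ be the largest integer with $a^{km}\le1/(\epsilon L^2)$, so that

$$
m=(1+o(1))\frac{L}{k\log a},\qquad a^m\epsilon\to0.\tag{9}
$$

Divide the torus $\mathbb R^n/\mathbb Z^n$ into cells of side $a^{-m}$. Index them by $(\mathbb Z/a^m\mathbb Z)^n$, with the cyclic sup distance. Put $X_t=\lfloor a^my_t\rfloor$, and let $c_t=X_t\bmod a^m$ be the cell of $y_t$.

Fix a set $I$ of cells. Call a time $t\in\{1,\dots,T-1\}$ *fresh* if $c_t\notin I$ and $c_t$ is at distance more than $1$ from each of $c_0,\dots,c_{t-1}$. Let $F$ be the number of fresh times.

**Lemma 3.** *Assume (4). If $Y=O(1)$ and $\mathbb EF=o(T/L)$, then*
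$$H(Z)\le\frac Tm\log(|I|+T)+o(T).$$

The reason is that expansion makes it enough to name every $m$-th cell of the trajectory. The proof is in Appendix B.

### C. One Policy Is Cheap for Few Systems

Fix a smooth $\psi\ge0$ that equals $1$ on $[0,1]^n$ and has compact support in $(-1,2)^n$. Give a sign $\xi_c=\pm1$ to each cell $c$ at distance more than $1$ from the cell $0$, and set

$$
\psi_c(y)=\sum_{X\equiv c\ (\mathrm{mod}\ a^m)}\psi(a^my-X),\qquad g_\xi=\epsilon L\sum_c\xi_c\psi_c .
$$

The value $g_\xi(y)$ involves only the signs within distance $1$ of the cell of $y$, of which there are at most $3^n$. In particular, $g_\xi$ and its gradient vanish at $0$. Moreover $[g_\xi]=O(\epsilon La^{km})=O(1/L)$. So for small $\epsilon$, we have $g_0+g_\xi\in\mathcal G$ whenever $g_0\in\mathcal G$ and $[g_0]\le\kappa/2$.

**Proposition 2.** *Assume (4). Fix $r\in[0,1]$, $\tau>0$, and $M=M(\epsilon)\ge1$ with $\log M\le(rn/k+o(1))L$. For all small $\epsilon$, every policy $\pi$ and every $g_0\in\mathcal G$ with $[g_0]\le\kappa/2$, the fraction of sign vectors $\xi$ satisfying*

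$$
\mathcal J(\pi,g_0+g_\xi)\le\tfrac12(b^2-1)+D(r)-2b^2[g_0]-\tau\tag{10}
$$

*is less than $e^{-M}$.*

*Proof.* Suppose that, along a sequence $\epsilon\to0$, some $\pi$ and $g_0$ have a set $S$ of such sign vectors with density at least $e^{-M}$. By (6) and Lemma 1(b), uniformly on $S$,

$$
Y\le a^2+b^2\le4b^2,\qquad P=O(1),\qquad\|e\|=O(1).\tag{11}
$$

*Step 1: the cells that the policy knows.* Let $\delta=1/(3^nTL^2)$, and let $\mathbb P_S$ be uniform on $S$. Choose a largest set $I$ of signed cells for which some pattern $\xi^*$ satisfies

$$
\mathbb P_S(\xi_I=\xi^*)\ge(e^\delta/2)^{|I|}.
$$

The empty set qualifies, so $I$ exists. The left side is at most $e^M2^{-|I|}$, and hence

$$
|I|\le3^nTL^2M.\tag{12}
$$

Let $\mu$ be uniform on $S\cap\{\xi_I=\xi^*\}$, and let $\nu$ be uniform on $\{\xi_I=\xi^*\}$. By the maximality of $I$, any pattern of $j$ signs outside $I$ has $\mu$-probability at most $(e^\delta/2)^j$. We define freshness using this $I$.

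*Step 2: comparison of $\mu$ and $\nu$.* Fix $t\in\{1,\dots,T-1\}$ and the noise sequence. We can compute $e_t$, and decide whether $t$ is fresh, by reading signs adaptively in two phases. The first phase runs the system to time $t$, evaluating $g$ at $y_0,\dots,y_{t-1}$. The second evaluates $g(a^jy_t)$ for $j<T-t$.

At most $3^nT$ signs are read. So each leaf of this decision tree has $\mu$-probability at most $e^{1/L^2}$ times its $\nu$-probability. Apply this to an event and its complement, and average over the noise. For any event determined by $e_t$ and the freshness of $t$, the probabilities under $\mu$ and $\nu$ then differ by at most $2/L^2$.

*Step 3: fresh times are rare.* Under $\nu$, condition on the noise and on the signs read in the first phase. These determine $x_0,\dots,x_t$. If $t$ is fresh, then $c_t$ carries a sign, because $c_0=0$. That sign is unread and outside $I$, so it is still fair and independent of the other signs. Flipping it changes $e_t$, in absolute value, by

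$$
2\epsilon L\sum_{j<T-t}b^{-j-1}\psi_{c_t}(a^jy_t)\ge2\epsilon L/b .
$$

Thus $\mathbb P_\nu(t\text{ fresh})\le2\,\mathbb P_\nu(|e_t|\ge\epsilon L/b)$. By Step 2 and Markov's inequality,

$$
\mathbb P_\mu(t\text{ fresh})\le\frac{2b^2\,\mathbb E_\mu e_t^2}{\epsilon^2L^2}+\frac6{L^2}.
$$

Summing over $t$ and using (11), we obtain $\mathbb E_\mu F=O(T/L^2)$.

*Step 4: conclusion.* Draw $\xi$ from $\mu$. Lemma 3, together with (4), (9) and (12), gives

$$
H(Z)\le(rn\log a+o(1))\,T.
$$

By Lemma 2, the $\mu$-average of $Y$ is at least $a^{2-2r}-o(1)$. The same bound therefore holds for some $\xi\in S$. For this $\xi$, (6), (11) and Lemma 1(a) give

$$
\mathcal J\ge\tfrac12(b^2-1)-2b^2\big([g_0]+[g_\xi]\big)+D(r)-o(1).
$$

Since $[g_\xi]\to0$, this contradicts (10). ∎

**Proposition 3.** *The lower bound in Theorem 1(i) holds, and so does Theorem 1(iv).*

*Proof.* Fix $g_0$ and the seed of the design. An $N$-bit design has at most $2^N$ outputs. On the family $g_0+g_\xi$, an $N$-query design reads at most $3^nN$ signs, so it has at most $2^{3^nN}$ outputs.

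Apply Proposition 2 with $M=3^nN+L$, and take a union bound over these outputs. For uniform $\xi$, the policy produced by the design satisfies (10) with probability at most

$$
2^{3^nN}e^{-M}\le\epsilon.\tag{13}
$$

Take $g_0=0$. By (8) and the nonnegativity of the cost, the average loss is at least $D(r)-\tau-o(1)$. Since $\tau$ is arbitrary, the lower bound in (i) follows.

For (iv), choose $\epsilon_i\downarrow0$, and let $g^{(i)}$ be independent copies of $g_\xi$, built at noise level $\epsilon_i$ with uniform signs. Let the sequence decrease so fast that $\sum_i\sqrt{\epsilon_i}<\infty$ and, for all signs, $\sum_i[g^{(i)}]\le\min(\kappa/2,\tau)$. Then $g=\sum_ig^{(i)}$ lies in $\mathcal G$.

Condition on $g_0=g-g^{(i)}$ and use (13). For large $i$, the output at level $\epsilon_i$ satisfies

$$
\mathcal J\le\tfrac12(b^2-1)+D(r)-(2b^2+1)\tau
$$

with probability at most $\epsilon_i$ over $g$ and the seed. By Markov's inequality and the Borel–Cantelli lemma, for almost every $g$ the probability over the seed alone is eventually at most $\sqrt{\epsilon_i}$. By (8), the expected loss on such a $g$ has upper limit at least $D(r)-C\tau$. Rescaling $\tau$ finishes the proof. ∎

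## IV. A QUANTIZED REFERENCE ALGORITHM

The lower bound indicates how to spend a budget with $r\le1$. In place of one nominal trajectory, we use a reference that absorbs part of the noise through increments from a finite codebook. The design has three steps:

- Choose the codebook.
- Identify $g$ on the set that the reference can reach.
- Close the loop around the reference.

### A. Reference Trajectories

We use the following consequence of Rogers' theorem [17]. There is an absolute constant $C_0$ such that, for all $n\ge1$ and $0<\vartheta<1$, the unit ball of $\mathbb R^n$ is covered by at most $C_0n^{5/2}\vartheta^{-n}$ balls of radius $\vartheta$. Rogers treats $n\ge9$, and the volume bound $(3/\vartheta)^n$ handles smaller $n$.

Put $C_1=eC_0+1$. Choose an absolute constant $C_2\ge1$ with $(1+C_2/\sqrt n)^{n/2}>C_1n^{5/2}$ for all $n$. This is possible because the left side is at least $(1+C_2)^{\sqrt n/2}$. Define positive numbers $\alpha,\theta,\rho$ by

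$$
\alpha^2=a^{2-2r}\Big(1+\frac{C_2}{\sqrt n}\Big),\qquad\theta=\frac\alpha a,\qquad\rho^2=\frac{n}{1-\alpha^{-2}} .
$$

Then

$$
\alpha^2-1\ge n^{-1/2},\qquad\tfrac n2(\alpha^2-1)\le D(r)+C\sqrt n.\tag{14}
$$

If $\alpha>a$, the design outputs (3). Assume from now on that $\alpha\le a$.

Cover the ball of radius $\epsilon\rho$ about $0$, using $\vartheta=\theta n/(n+1)$. Round the centers to the lattice $a^{-m_1}\mathbb Z^n$, where $m_1=\lceil\log_a(L/\epsilon)\rceil$, and add the point $0$. Call the resulting codebook $\mathcal Q$. Rounding moves each center by $o(\epsilon)$. So for small $\epsilon$, every point of the ball is within $\epsilon\theta\rho$ of $\mathcal Q$. The codewords have norm $O(\epsilon)$, and

$$
|\mathcal Q|\le C_1n^{5/2}\theta^{-n}<a^{rn}.\tag{15}
$$

The reference will obey $z_t=az_{t-1}+q_t$, with $q_t\in\mathcal Q$ and $z_{-1}=0$. It stays in the set $\Lambda$ of finite sums $\sum_{j\ge0}a^jq^{(j)}$ of scaled codewords. Since $0\in\mathcal Q$, we have $a\Lambda\subset\Lambda$.

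### B. System Identification

We need one interpolation fact. If $g\in\mathcal G$ is known to accuracy $\Delta^k$ on the grid $y+\Delta\{0,\dots,k-1\}^n$, then tensor product Lagrange interpolation recovers it to accuracy $O(\Delta^k)$ on $y+[-\Delta,\Delta]^n$. Indeed, the interpolation reproduces the Taylor polynomial of degree $k-1$, and its operator norm does not depend on $\Delta$.

Take $\Delta=\epsilon^{1/k}/L$ and $m_2=\lceil\log_a(L^2/\Delta)\rceil$. For small $\epsilon$ we have $m_2<m_1$. In a sum defining a point of $\Lambda$, the terms with $j\ge m_1$ are integer vectors. The terms with $j<m_1-m_2$ add up to $O(\epsilon a^{m_1-m_2})=O(\Delta/L)$. So, modulo $\mathbb Z^n$, every point of $\Lambda$ is within $\Delta$ of an *anchor*

$$
\sum_{j=m_1-m_2}^{m_1-1}a^jq^{(j)},\qquad q^{(j)}\in\mathcal Q .
$$

Query the $k^n$ grid points at each anchor, and store each value with $O(L)$ bits. Interpolation gives an estimate $\hat g$ with

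$$
\sup_\Lambda|\hat g-g|=O(\Delta^k)=o(\epsilon).\tag{16}
$$

The numbers of queries and bits are $O(L|\mathcal Q|^{m_2})$. Since $m_2=(1+o(1))L/(k\log a)$, the strict inequality in (15) makes both less than $N$ for small $\epsilon$.

### C. Closed Loop Control

---

**Algorithm 1: Quantized reference control**

1. Build $\mathcal Q$ (Section IV-A) and $\hat g$ (Section IV-B). Set $z_{-1}=0$.
2. For $t=0,\dots,T-1$:
   - Put $\zeta_t=y_t-az_{t-1}$, and let $\zeta_t^\circ$ be its projection onto the ball of radius $\epsilon\rho$.
   - Let $q_t$ be a codeword nearest to $\zeta_t^\circ$, and put $z_t=az_{t-1}+q_t$.
   - Form the residual $\eta_t=\zeta_t^\circ-q_t$ and the overflow $\phi_t=\zeta_t-\zeta_t^\circ$.
   - With $\hat\Gamma_t=-\sum_{j<T-t}b^{-j-1}\hat g(a^jz_t)$, apply
   $$u_t^y=-\Big(a-\frac1{\alpha\theta}\Big)\eta_t-a\phi_t,\qquad u_t^p=-\Big(b-\frac1b\Big)\big(p_t-\hat\Gamma_t\big).$$

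---

**Proposition 4.** *The upper bound in Theorem 1(i) holds.*

*Proof.* If $\alpha>a$, it follows from Proposition 1 and (14). Otherwise we use Algorithm 1. Since $y_t-z_t=\eta_t+\phi_t$,

$$
\zeta_{t+1}=\frac{\eta_t}{\alpha\theta}+\epsilon w_t^y,\qquad|\eta_t|\le\epsilon\theta\rho .
$$

Condition on the history up to time $t$. The second moment of $|\zeta_{t+1}|$ is at most $\epsilon^2(\rho^2/\alpha^2+n)=\epsilon^2\rho^2$, so its mean is at most $\epsilon\rho$. By the Gaussian Poincaré inequality, its variance is at most $\epsilon^2$. As $|\phi_{t+1}|=(|\zeta_{t+1}|-\epsilon\rho)_+$ and $\phi_0=0$, it follows that $\|\phi\|\le1$. Therefore

$$
\|u^y\|\le(\alpha-1/\alpha)\rho+a=\sqrt{n(\alpha^2-1)}+a .
$$

By (14) and $\alpha\le a$, this gives $\frac12\|u^y\|^2\le D(r)+C\sqrt n$ and $Y\le C$.

For the remaining coordinate, (14) gives $\rho^2\le a^2n^{3/2}$. By (16) and the Lipschitz bound on $\Gamma_t$,

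$$
\|\chi\|\le\frac{\|y-z\|}{\sqrt n}+o(1)\le\frac{\rho+1}{\sqrt n}+o(1)\le Cn^{1/4}.
$$

Lemma 1(c) gives $P\le C\sqrt n$. By (6), $\mathcal J\le D(r)+C\sqrt n$, and the loss is at most $\mathcal J$. ∎

### D. Budgets above the Threshold

When $r>1$, the whole model can be learned to an accuracy well below the noise level. The next lemma, proved in Appendix C, shows that such an error is harmless.

**Lemma 4.** *Assume (4), and let $\delta TL/\epsilon\to0$. For every $g'\in\mathcal G$ and every policy $\pi$, there is a policy $\pi'$ such that*
$$\mathcal J(\pi',g)\le(1+o(1))\,\mathcal J(\pi,g')+o(1)$$
*for all $g\in\mathcal G$ with $\sup|g-g'|\le\delta$. The error terms are uniform in $g$, $g'$ and $\pi$.*

**Proposition 5.** *Theorem 1(ii) holds.*

*Proof.* Fix $r'\in(1,r)$. Record $g$ to accuracy $\Delta^k$ on a grid of the torus with spacing $\Delta=1/\lceil\epsilon^{-r'/k}\rceil$. This takes $O(L\epsilon^{-r'n/k})\le N$ queries and bits. By the interpolation fact, two members of $\mathcal G$ with the same record differ by at most $\delta=O(\epsilon^{r'})$. By (4), $\delta TL/\epsilon\to0$.

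For each possible record, fix in advance a function $g'\in\mathcal G$ with that record and a policy $\pi$ with $\mathcal J(\pi,g')\le\mathcal J^o(g')+\epsilon$. On seeing the record, output the policy $\pi'$ of Lemma 4. Since $\mathcal J^o$ is bounded by (8), we get $\mathcal J(\pi',g)\le\mathcal J^o(g')+o(1)$. Lemma 4 with $g$ and $g'$ exchanged gives $\mathcal J^o(g')\le\mathcal J^o(g)+o(1)$. ∎

Propositions 1, 3, 4 and 5 together prove Theorem 1.

## V. PERFORMANCE COMPARISON

**Order of near optimality:** By Proposition 1, D2C has excess cost at most $Cn\epsilon^2T$ on $\mathcal G$, for all $\epsilon$ and $T$. Any higher power of $\epsilon$ requires either the full curse of dimensionality or a dependence on the horizon that is not subexponential.

**Corollary 1.** *Let $\gamma>0$, $q\ge0$ and $0\le\varphi(T)$, with $\varphi(T)/T\to0$. Suppose that for every $T$ and $\epsilon$, some design with at most $\epsilon^{-q}e^{\varphi(T)}$ queries has expected excess cost at most $\epsilon^{2+\gamma}e^{\varphi(T)}$ on all of $\mathcal G$. Then $q\ge n/k$. The same holds for bits.*

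*Proof.* Let $\omega=\sup_{t\ge L}\varphi(t)/t$, which tends to $0$. The horizon $T=\lceil L\min(L,\omega^{-1/2})\rceil$ satisfies (4) and $\varphi(T)=o(L)$. The budget is then $\epsilon^{-q-o(1)}$ and the loss tends to $0$. If $q<n/k$, this contradicts Theorem 1(i), because $D(qk/n)>0$. ∎

**Data efficiency:** Even improving the constant is expensive. For $a=2$, reducing the worst case loss from $D(0)$ to $D(0)/2$ requires $r\ge1-\log_4(5/2)$, and hence more than $\epsilon^{-n/(3k)}$ queries.

A natural hybrid would release $rn$ coordinates of $y$ and hold the others with the gain (3). Its effort on $y$ tends to $(1-r)D(0)$. Since $D$ is strictly convex, Algorithm 1 is better by an amount of order $n$, for fixed $0<r<1$ and large $n$. For $a=2$ and $r=1/2$, the leading terms are $3n/4$ and $n/2$.

**Use of the simulator at run time:** The restriction to offline designs is necessary. Take $u^y=0$, and at each step compute the first $\lceil2L/\log b\rceil$ terms of $\Gamma_t(y_t)$ from the simulator. The truncation error is at most $\epsilon^2$. By Lemma 1(c) and (8), the loss is at most $C\kappa+o(1)$, with only $O(TL)$ queries in total. The same budget spent offline leaves a worst case loss of at least $D(0)-o(1)$. This gives a reason, in terms of sample complexity, for the run time planning advocated in [6] and [9].

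## VI. CONCLUSIONS

We have exhibited a family of smooth systems on which, for horizons satisfying (4), the second order guarantee of D2C is the best that offline training can offer with a subpolynomial budget. The loss decreases along the curve $D(r)$ as the budget grows, up to an additive $C\sqrt n$, and the threshold for it to vanish is the exponent $n/k$.

The family is a worst case construction. It relies on expanding coordinates that the cost does not penalize, and it says nothing about problems whose optimal closed loop contracts in every direction. We have not treated horizons of order $\log(1/\epsilon)$, and the exact minimax constant in a fixed dimension remains open for $0<r\le1$.

## REFERENCES

[1] R. Wang, K. Parunandi, D. Yu, D. Kalathil and S. Chakravorty, "Decoupled data based approach for learning to control nonlinear dynamical systems," arXiv:1904.08361, 2019.

[2] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

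[3] M. N. G. Mohamed, S. Chakravorty, R. Goyal and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041, 2020.

[4] F. Messerer, K. Baumgärtner, S. Lucia and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," *IEEE Control Systems Letters*, 2024, arXiv:2403.04559.

[5] K. S. Parunandi, A. Sharma, S. Chakravorty and D. Kalathil, "D2C 2.0: Decoupled data-based approach for learning to control stochastic nonlinear systems via model-free ILQR," arXiv:2002.07368, 2020.

[6] R. Wang, K. S. Parunandi, A. Sharma, R. Goyal and S. Chakravorty, "On the search for feedback in reinforcement learning," arXiv:2002.09478, 2020.

[7] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

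[9] K. Dong, Y. Luo and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," arXiv:1910.05927, 2019.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[11] E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[12] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935, 2020.

[13] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[14] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Computing*, vol. 45, 2016.

[15] D. Unruh, "Random oracles and auxiliary input," in *Proc. CRYPTO*, 2007.

[16] S. Coretti, Y. Dodis, S. Guo and J. Steinberger, "Random oracles and non-uniformity," in *Proc. EUROCRYPT*, 2018.

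[17] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

## APPENDIX

### A. Proof of Lemma 1

Put $s_t=be_{t+1}-e_t$. We have $\|v^p\|^2=\|u^p\|^2+1$ and $\|d\|\le[g]\sqrt Y$. By (5), (7) and the triangle inequality,

$$
\|s\|=\Big(\|v^p-d\|^2+\frac{(b^2-1)\,\mathbb Ep_T^2}{\epsilon^2T}\Big)^{1/2}\le\sqrt{P+1}+[g]\sqrt Y.\tag{17}
$$

(a) The variable $s_t$ is $b\epsilon w_t^p$ plus a function of $w_0,\dots,w_{t-1},w_t^y$. So $\|s\|\ge b$, and $\sqrt{P+1}\ge b-[g]\sqrt Y$. If the right side is nonnegative, squaring gives (a). If it is negative, (a) is trivial.

(b) From $e_0=0$ and $e_{t+1}=(e_t+s_t)/b$, we get $\|e\|\le\|s\|/(b-1)$. Now apply (17) and $[g]\le1$.

(c) Let $\beta=b-1/b$, so that $u_t^p=-\beta(e_t+\chi_t)$. By (5), $e=e'+e''$, where $e'_0=e''_0=0$ and

$$
e'_{t+1}=e'_t/b+\epsilon w_t^p,\qquad e''_{t+1}=e''_t/b-\beta\chi_t-d_t .
$$

The first recursion gives

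$$
\beta^2\,\mathbb E(e'_t)^2+(b^2-1)\big(\mathbb E(e'_{t+1})^2-\mathbb E(e'_t)^2\big)=(b^2-1)\epsilon^2 .
$$

Summing over $t$, we see that the input $-\beta e'$ and the terminal value $e'_T$ alone would give $P=b^2-1$. The second recursion is a stable filter, so $\mathbb E\sum_{t\le T}(e''_t)^2\le C\epsilon^2T(\|\chi\|+\|d\|)^2$. The triangle inequality for $\sqrt P$ gives (c). ∎

### B. Proof of Lemma 3

Let $V_t\in\mathbb Z^n$ be $a^mv_t^y$ with each coordinate rounded toward zero, and let $V=(V_t)_{t<T}$. By (9) and $Y=O(1)$,

$$
\sum_{t,i}\mathbb E|V_{t,i}|\le\sum_{t,i}\mathbb EV_{t,i}^2\le a^{2m}\epsilon^2nYT=o(T).
$$

For an integer random variable $U$ and $\lambda>0$, Gibbs' inequality gives $H(U)\le\lambda\mathbb E|U|+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|}$. Sum this over the entries of $V$, divide by $T$, and let $\epsilon\to0$ and then $\lambda\to\infty$. This shows that $H(V)=o(T)$.

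The dynamics give $|X_{t+1}-aX_t-V_t|_\infty\le a+1$. We iterate this in both directions, using $(a+1)/(a-1)\le3$. The pair $(X_t,V)$ then determines:

- each earlier $X_j$ to within sup distance $3$;
- each $X_{t+j}$ with $j\le m$ to within sup distance $3a^m$.

Given $(X_t,V)$, there are thus at most $(7a^m)^n$ possible values of $X_{t+m}$, and at most $7^n$ of them belong to any one cell.

Suppose that no time in $(t,t+m]$ is fresh. By induction on $j$, the cell $c_{t+j}$ is within distance $j$ of $I\cup\{c_0,\dots,c_t\}$. Hence $c_{t+m}$ lies in a set of at most $(|I|+T)(2m+7)^n$ cells, and this set is determined by $(X_t,V)$.

Let $f_t$ be the probability that $(t,t+m]$ contains a fresh time. Revealing first whether it does, we obtain

$$
H(X_{t+m}\mid X_t,V)\le\log2+\log(|I|+T)+n\log\big(7(2m+7)\big)+f_t\,n\log(7a^m).
$$

Sum this over $t=0,m,2m,\dots$ with $t+m\le T-1$. The $f_t$ add up to at most $\mathbb EF$. At most $m$ steps remain before time $T$, and they add at most $n\log(7a^m)=O(L)$. Finally, $H(Z\mid X_T)\le n\log(a^{-m}/\epsilon+2)=O(L)$. Since $X_0=0$, the chain rule gives

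$$
H(Z)\le H(V)+\frac Tm\big(\log(|I|+T)+O(\log m)\big)+O(L)\,(\mathbb EF+1).
$$

By (4), (9) and the hypothesis on $F$, every term other than $(T/m)\log(|I|+T)$ is $o(T)$. ∎

### C. Proof of Lemma 4

We may assume that $\mathcal J':=\mathcal J(\pi,g')$ is finite. Define the predicted value and the residual

$$
\bar p_{t+1}=bp_t+g'(y_t)+u_t^p,\qquad\omega_t=(p_{t+1}-\bar p_{t+1})/\epsilon .
$$

Let $E_t$ be the event that $|\omega_j|\le L$ for all $j<t$. At time $t$, the policy $\pi'$ follows $\pi$ if $E_t$ holds. Otherwise it applies $u_t^p=-bp_t$ and $u_t^y=0$.

Given the past, $\omega_t$ is Gaussian with variance $1$. Its mean is $0$ under $g'$, and at most $\delta/\epsilon$ in absolute value under $g$. So on $E_t$, the density of $(x_1,\dots,x_t)$ under $(\pi',g)$ is at most $e^{TL\delta/\epsilon}=1+o(1)$ times its density under $(\pi,g')$. The stage costs incurred on the events $E_t$, and the terminal cost on $E_T$, therefore contribute at most $(1+o(1))\mathcal J'$ to $\mathcal J(\pi',g)$.

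It remains to bound the cost after a switch. On $E_t\setminus E_{t+1}$ we have $p_{j+1}=g(y_j)+\epsilon w_j^p$ for $j>t$. The conditional expected cost from time $t+1$ on is thus at most $C(p_{t+1}^2+T)$. By the Gaussian tail bound and the density comparison, for small $\epsilon$,

$$
\mathbb E_{\pi',g}\big[\mathbf 1_{E_t\setminus E_{t+1}}(p_{t+1}^2+T)\big]\le Ce^{-L^2/8}\big(\mathbb E_{\pi,g'}\,\bar p_{t+1}^{\,2}+T\big).
$$

Under $(\pi,g')$ we have $\mathbb E\bar p_{t+1}^{\,2}\le\mathbb Ep_{t+1}^2\le C(1+\mathcal J')$. For $t+1<T$ this follows from $|\Gamma_{t+1}|\le1$, Lemma 1(b), (6) and $\epsilon^2T\le1$. For $t+1=T$ it follows from (2).

Summing over $t$ and dividing by $\epsilon^2T$, the cost after a switch contributes at most $C\epsilon^{-2}e^{-L^2/8}(\mathcal J'+T)=o(1)(1+\mathcal J')$. ∎
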